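# The Zero-Error Capacity of Robust Key Agreement over Large Alphabets

Claude

*Autonomous unpublished manuscript*

*Abstract*—Two parties exchange $m$-bit messages to generate a common random key, while an adversary who sees every message alters at most $t$ of them. The key need not be secret, but the parties must agree with probability one. For one round of $n_1$ messages followed by a reply of $n_2$ messages, we show that the capacity is
$$m\max(0,\;n_1-2t,\;n_2-2t,\;n_1+n_2-3t)$$
whenever $m>6t\log(n_1+n_2+1)$. For such $m$, this is strictly larger than the inner bound of Chan, Cai and Grant wherever that bound applies, and no schedule with more rounds and the same number of messages in each direction does better. For every $m$, the formula is correct to within $10t\log(n_1+n_2+1)$ bits. We also determine the capacity, up to an additive constant independent of $m$, for all three-round schedules and for any number of rounds when the last two are long enough.

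## I. INTRODUCTION

Parties who run a randomized algorithm together often need the same random seed. When the links between them can be tampered with, they must both agree on the seed and prevent the adversary from steering it into a small set.

Related problems have been studied in several scenarios. In one, the correlations or the noise are random, and the object of study is the common randomness capacity [2], [3]. In another, the errors are adversarial, but a prescribed message must be delivered with the help of feedback links [4]. In a third, the key must be hidden from an active adversary who sees only part of the traffic, and a small error probability is allowed [5], [6].

This paper concerns the model of Chan, Cai and Grant [1], in which the adversary sees everything, secrecy is not required, and no error is allowed. They showed that sending a separate key in each direction can be suboptimal, because a party who detects errors can protect the reply less heavily. From this observation they derived inner bounds for two and more rounds [1, Theorems 2 and 3], and they asked for the capacity. We know of no later improvement of these bounds.

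We answer their question exactly for two rounds and large alphabets. Our schemes use the observation of [1], but they do not discard a word that cannot be decoded. Instead, the corrupted word becomes part of the key, and the reply enables its sender to learn what was received. This step adapts reconciliation by parity checks [7] and the graph-coloring approach to zero-error side information [8]. Our outer bounds let the adversary imitate an honest party, and then use indistinguishability arguments of the kind familiar from the two generals problem [9].

Section II describes the model. Section III treats two rounds. Section IV treats more rounds, where the capacity turns out to depend on the order of the messages.

*Notations:* Let $q=2^m$ and $\mathcal Q=\{0,1\}^m$. An element of $\mathcal Q$ is a *symbol*. Words of symbols are written in bold, and $u^i$ is the $i$th symbol of $\mathbf u$. The distance $d_H$ counts differing symbols. As in [1], $A_m(k,d)$ is a largest code in $\mathcal Q^k$ with minimum distance at least $d$. It is a single word if $d>k$. Logarithms are binary, and $x^+=\max(x,0)$.

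## II. PROBLEM FORMULATION

Alice and Bob take turns for $w\ge2$ rounds, and round $i$ carries $n_i\ge1$ symbols. We call the sender of the last round Bob. Alice sends $N_a$ symbols in total and Bob sends $N_b$. Put
$$N=N_a+N_b,\qquad n=N-n_w,$$
and number the positions $1,\dots,N$ in order of transmission.

A party's *view* records, at each position, the symbol that this party sent or received. In each round, the sender draws a block of symbols from a distribution that depends on his or her view so far. Eve sees each block before delivery and may replace symbols, using everything sent so far. She may replace at most $t\ge1$ symbols in total. Thus Alice's final view $\mathbf u$ and Bob's final view $\mathbf v$ satisfy $d_H(\mathbf u,\mathbf v)\le t$. The parties output $g_a(\mathbf u)$ and $g_b(\mathbf v)$.

*Definition 1 ([1]):* A scheme is *zero-error* if, under every strategy $E$ of Eve, the two outputs are equal with probability one. Its rate is $\inf_E H_E(K)$, where $K$ is the common output. The capacity $\mathcal R$ is the supremum of the rates of zero-error schemes.

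Let $\mathcal U\subseteq\mathcal Q^N$ consist of the words in which each of Alice's blocks has positive probability under her encoder, given the preceding symbols. Define $\mathcal V$ in the same way for Bob. Every zero-error scheme satisfies
$$g_a(\mathbf u)=g_b(\mathbf v)\quad\text{if }\mathbf u\in\mathcal U,\ \mathbf v\in\mathcal V,\ d_H(\mathbf u,\mathbf v)\le t. \tag{1}$$
Indeed, Eve can make the replacements prescribed by $(\mathbf u,\mathbf v)$ as long as the transmitted blocks follow this pair, and stop attacking otherwise. The pair then occurs with positive probability.

Call a word *clean* if it is a prefix both of a word in $\mathcal U$ and of a word in $\mathcal V$. At each position the sender has at least one possible symbol, and the receiver's set allows every symbol. Hence every clean word extends to a clean word of length $N$.

The results are stated in terms of
$$\Phi(a,b)=\big((a-t)^++(b-t)^+-t\big)^+=\max(0,a-2t,b-2t,a+b-3t),$$
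$$\rho=\min\big(t,(2t-n_w)^+\big),\qquad B=\sum_{i=0}^{2t}\binom Ni .$$
Note that $N<B\le\min\big(2^N,(N+1)^{2t}\big)$.

We use the following elementary facts for lengths $k\le N$ (see [10] for the named bounds and codes).

- **(F1)** The Singleton bound is $|A_m(k,d)|\le q^{(k-d+1)^+}$, with equality if $q\ge k$. Over any finite field with at least $k$ elements, a Reed–Solomon code of length $k$ and redundancy $r\le k$ has minimum distance greater than $r$. Any $k-r$ of its positions can be filled freely and determine the codeword.
- **(F2)** A ball of radius $r\le2t$ contains at most $Bq^r$ words. The Gilbert bound therefore gives $|A_m(k,d)|\ge q^{(k-d+1)^+}/B$ for $d\le2t+1$.
- **(F3)** A code of minimum distance greater than $t$ has at most $B$ words within distance $t$ of a given word, since each is determined by the set of positions where it differs from that word.
- **(F4)** If $d_H(\mathbf x,\mathbf y)\le i+j$, some word is within distance $i$ of $\mathbf x$ and within distance $j$ of $\mathbf y$, and agrees with them wherever they agree.

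By (F1), when $q\ge N$, *direct transmission* of one key in each direction achieves the rate
$$m\big((N_a-2t)^++(N_b-2t)^+\big). \tag{2}$$

## III. TWO-ROUND KEY AGREEMENT

Our main result is the following.

*Theorem 1 (Capacity):* Let $w=2$. For all $n_1,n_2,t,m\ge1$,
$$m\Phi(n_1,n_2)-5\log B\le\mathcal R\le m\Phi(n_1,n_2).$$
If $m>3\log B$, then $\mathcal R=m\Phi(n_1,n_2)$.

For comparison, [1, Theorem 2] applies when $n_1>t$ and $n_2>2t$. With $\ell=\lceil\log(t+1)\rceil$, it gives the rate
$$\max_{t<d\le n_1}\min\Big(\log|A_m(n_1,d)||A_{m-\ell}(n_2,2t+1)|,\ \log|A_{m-\ell}(n_2,2(2t-d)+1)|\Big).$$
By (F1), this is at most
$$\min\big(m(n_1+n_2-3t)-\ell(n_2-2t),\ (m-\ell)n_2\big).$$
It is therefore strictly below capacity whenever $m>3\log B$. For instance, if $n_1=n_2=4t$, neither that bound nor direct transmission exceeds $4tm$, whereas the capacity for such $m$ is $5tm$.

### A. Examples

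The first example loses only $3t$ symbols and a constant number of bits. We state it for any number of rounds, for later use.

*Example 1 (Agreeing on Bob's view):* Suppose $n_w\ge2t$ and $q\ge N$. The first $N-2t$ transmitted symbols are independent and uniform. Bob chooses his last $2t$ symbols so that his whole view $\mathbf v$ lies in a Reed–Solomon code of redundancy $2t$. Alice's view is within distance $t$ of $\mathbf v$, so she can decode it. The key is $\mathbf v$.

Put $\tau=\min(t,N_a)$. Each value of the key is compatible with at most $\binom{N_a}{\tau}q^\tau$ values of the uniform symbols. Since $N-2t-\tau=\Phi(N_a,N_b)$, the rate is at least
$$m\Phi(N_a,N_b)-\log\binom{N_a}{\tau}. \tag{3}$$

*Example 2 (An undetectable attack):* Suppose $w=2$, $n_1\ge t$ and $n_2\ge2t$. Eve forwards Alice's first $n_1-t$ symbols. She replaces the others by the lexicographically first continuation that Alice could have sent. Bob cannot tell that Eve has acted, so he must still protect his reply against $t$ errors. Thus $t$ symbols are lost in the first round and $2t$ in the second. Theorem 3 makes this precise.

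### B. Generalization

To reach capacity we must remove the last term in (3), and we must allow replies shorter than $2t$. Bob will correct up to
$$\sigma=\min\Big(t,\ \rho+\Big\lfloor\frac{3\log B}{m}\Big\rfloor\Big)$$
errors. If there are more, he will keep the received word and choose his reply from a larger set. Note that $\sigma=\rho$ when $m>3\log B$. The next lemma holds for every $w$.

*Lemma 1:* Let $\mathcal C\subseteq\mathcal Q^n$ have minimum distance greater than $t+\sigma$, and let $\mathcal D=A_m(n_w,2t+1)$. Call $\mathbf r\in\mathcal Q^n$ *far* if $\sigma<d_H(\mathbf r,\mathcal C)\le t$. There is a set $\mathcal K\subseteq\mathcal Q^N$ such that

1. $\mathcal K$ consists of $\mathcal C\times\mathcal D$ and, for each far $\mathbf r$, exactly $B|\mathcal D|$ words beginning with $\mathbf r$;
2. no word of $\mathcal C\times\mathcal Q^{n_w}$ is within distance $t$ of two distinct words of $\mathcal K$.

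*Proof:* Start with $\mathcal K=\mathcal C\times\mathcal D$, which has property 2 by the minimum distances of the two codes. If $\sigma=t$, there are no far words and we are done. Otherwise $\rho<t$, and the definitions give
$$n_w=2t-\rho+(n_w-2t)^+,\qquad B^3<q^{\sigma-\rho+1}. \tag{4}$$

We add the remaining words one at a time. For a far $\mathbf r$, call $\mathbf y\in\mathcal Q^{n_w}$ *blocked* if there are $\mathbf c\in\mathcal C$ and a word $(\mathbf r',\mathbf y')$ already in $\mathcal K$ with
$$d_H(\mathbf c,\mathbf r)\le t,\qquad d_H(\mathbf c,\mathbf r')+d_H(\mathbf y,\mathbf y')\le2t-\sigma-1.$$
If $(\mathbf r,\mathbf y)$ is already in $\mathcal K$, then $\mathbf y$ is blocked, because $t\le2t-\sigma-1$. If some $(\mathbf c,\hat{\mathbf y})$ with $\mathbf c\in\mathcal C$ is within distance $t$ of both $(\mathbf r,\mathbf y)$ and $(\mathbf r',\mathbf y')\in\mathcal K$, then
$$d_H(\mathbf c,\mathbf r)+d_H(\mathbf c,\mathbf r')+d_H(\mathbf y,\mathbf y')\le2t.$$
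As $d_H(\mathbf c,\mathbf r)>\sigma$, the word $\mathbf y$ is again blocked. So any unblocked $\mathbf y$ gives a new word that can be added without violating property 2.

It remains to count blocked words. There are at most $B$ choices of $\mathbf c$ by (F3), and at most $Bq^{2t-\sigma-1}$ choices of the difference $(\mathbf r'-\mathbf c,\mathbf y-\mathbf y')$ by (F2). These determine $\mathbf r'$, which leaves at most $B|\mathcal D|$ choices of $\mathbf y'$. By (4) and (F1), the number of blocked words is at most
$$B^3q^{2t-\sigma-1}|\mathcal D|<q^{2t-\rho}\,q^{(n_w-2t)^+}=q^{n_w}.$$
An unblocked word therefore exists at every step. ∎

*Theorem 2 (Inner bound):* For $w=2$ and every $m$,
$$\mathcal R\ge\log|A_m(n_1,t+\sigma+1)|+\log|A_m(n_2,2t+1)|.$$

*Proof:* Apply Lemma 1 with $\mathcal C=A_m(n_1,t+\sigma+1)$. Alice sends a uniform $\mathbf c\in\mathcal C$, and Bob receives $\mathbf r$.

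- If $\mathbf r$ is within distance $\sigma$ of a codeword, that codeword is $\mathbf c$. Bob draws $K$ uniformly from $\{\mathbf c\}\times\mathcal D$.
- Otherwise $\mathbf r$ is far. Bob draws $K$ uniformly from the words of $\mathcal K$ that begin with $\mathbf r$.

Bob sends the last $n_2$ symbols of $K$. In both cases $K$ is within distance $t$ of Alice's view, so she recovers it by property 2.

Fix any strategy of Eve. A key in $\mathcal C\times\mathcal D$ determines $\mathbf c$, so its probability is at most $1/(|\mathcal C||\mathcal D|)$. By (F3), a key beginning with a far word has probability at most
$$\frac{B}{|\mathcal C|}\cdot\frac1{B|\mathcal D|}.$$
Hence $H_E(K)\ge\log|\mathcal C||\mathcal D|$. ∎

The proof gives the same bound on the min-entropy of the key.

### C. Converse

When the last round is short, Bob is forced to correct $\rho$ errors. The following lemma also holds for every $w$.

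*Lemma 2:* Consider a zero-error scheme with $n_w\le2t$. For each clean word $\mathbf c$ of length $n$, there is a key $\kappa(\mathbf c)$ such that $g_b(\mathbf r,\mathbf y)=\kappa(\mathbf c)$ for all $(\mathbf r,\mathbf y)\in\mathcal V$ with $d_H(\mathbf r,\mathbf c)\le\rho$.

*Proof:* Fix $(\mathbf c,\mathbf y_0)\in\mathcal V$ and put $\kappa(\mathbf c)=g_b(\mathbf c,\mathbf y_0)$. Since $n_w\le2t-\rho$, (F4) gives a word $\hat{\mathbf y}$ within distance $t$ of $\mathbf y_0$ and within distance $t-\rho$ of $\mathbf y$. Then $(\mathbf c,\hat{\mathbf y})\in\mathcal U$ is within distance $t$ of both $(\mathbf c,\mathbf y_0)$ and $(\mathbf r,\mathbf y)$. Apply (1) twice. ∎

*Theorem 3 (Outer bound):* For $w=2$ and every $m$,
$$\mathcal R\le\log|A_m(n_1,t+\rho+1)|+\log|A_m(n_2,2t+1)|.$$

*Proof:* The words that Alice sends with positive probability are clean. Let $\mathcal Z$ be a maximal subset of them with pairwise distances greater than $t+\rho$. Then $|\mathcal Z|\le|A_m(n_1,t+\rho+1)|$, and every word that Alice sends is within distance $t+\rho$ of some $\mathbf z\in\mathcal Z$. By (F4), Eve can deliver a word within distance $\rho$ of $\mathbf z$.

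If $n_2\le2t$, the key is then $\kappa(\mathbf z)$, so it takes at most $|\mathcal Z|$ values.

If $n_2>2t$, then $\rho=0$ and Bob receives $\mathbf z$. Suppose that $(\mathbf z,\mathbf y),(\mathbf z,\mathbf y')\in\mathcal V$ and $d_H(\mathbf y,\mathbf y')\le2t$. Some $(\mathbf z,\hat{\mathbf y})\in\mathcal U$ is within distance $t$ of both, so they give the same key. For fixed $\mathbf z$, choosing one reply for each possible key therefore yields a code of minimum distance greater than $2t$. The key takes at most $|\mathcal Z||A_m(n_2,2t+1)|$ values. ∎

*Proof of Theorem 1:* Checking the cases $n_2\le t$, $t\le n_2\le2t$ and $n_2\ge2t$ shows that
$$\Phi(n_1,n_2)=(n_1-t-\rho)^++(n_2-2t)^+.$$
Theorem 3 and (F1) give the upper bound. Theorem 2 and (F2) give
$$\mathcal R\ge m\Phi(n_1,n_2)-m(\sigma-\rho)-2\log B\ge m\Phi(n_1,n_2)-5\log B.$$
If $m>3\log B$, then $\sigma=\rho$ and $q>N$. Theorem 2 and (F1) then give equality. ∎

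**Remark:** For $n_1\le t$, Theorems 2 and 3 give $\mathcal R=\log|A_m(n_2,2t+1)|$. An exact formula for every alphabet would thus determine the sizes of optimal error correcting codes. A correction of order $\log B$ is also unavoidable. For $m=1$, fixed $t$ and $n_1=n_2\to\infty$, Theorem 3 and the sphere packing bound give $\Phi(n_1,n_2)-\mathcal R\ge\log\binom{n_2}{t}-3t\sim\frac12\log B$.

## IV. MULTI-ROUND KEY AGREEMENT

We now allow any $w\ge2$. Let $\beta=N_b-n_w$ be the number of symbols that Bob sends before the last round. Write $\Phi=\Phi(N_a,N_b)$ and
$$\Psi=N_a-\min(n_{w-1},2\rho)+(\beta-\rho)^++(n_w-2t)^+.$$
In this section, $O(1)$ is bounded in terms of $t$ and the $n_i$, independently of $m$.

### A. Outer bounds

*Lemma 3:* Consider a zero-error scheme and a clean word $\mathbf p$ after which each party has at most $t$ symbols left to send. All words of $\mathcal U$ and $\mathcal V$ that begin with $\mathbf p$ give the same key.

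*Proof:* Extend $\mathbf p$ to a clean word $\mathbf z$ of length $N$. We show, by downward induction on $i\ge|\mathbf p|$, that all words of $\mathcal U$ and $\mathcal V$ that agree with $\mathbf z$ up to position $i$ give the key $g_a(\mathbf z)=g_b(\mathbf z)$. This is clear for $i=N$.

Assume it for $i+1$. By symmetry, let position $i+1$ be Bob's. Given $\mathbf u\in\mathcal U$ that agrees with $\mathbf z$ up to $i$, construct $\mathbf v\in\mathcal V$ that agrees with $\mathbf z$ up to $i+1$ and copies $\mathbf u$ at Alice's later positions. The two words differ only at Bob's remaining positions, so $\mathbf u$ gives the required key by (1).

Given $\mathbf v\in\mathcal V$ that agrees with $\mathbf z$ up to $i$, construct $\mathbf u\in\mathcal U$ that agrees with $\mathbf z$ up to $i$ and copies $\mathbf v$ at Bob's later positions. Again the distance is at most $t$, and we have just determined the key of $\mathbf u$. ∎

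*Theorem 4 (Outer bound):* For every schedule and every $m$, we have $\mathcal R\le m\min(\Phi,\Psi)$.

*Proof:* We first prove $\mathcal R\le m\Phi$. If $N_a,N_b<t$, the key is constant by Lemma 3. Otherwise, read the positions backwards from $N$ until one party has $t$ of them. Since $\Phi$ is symmetric, we may call that party Bob for this part of the proof. Partition the positions as follows:

- $J$ is the set of Bob's last $t$ positions;
- $W$ is the set of Alice's last $\min(t,N_a)$ positions;
- $D$ is the set of the last $t$ positions outside $J\cup W$, or all of them if there are fewer;
- $F$ is the set of remaining positions.

Then $|F|=\Phi$. With $j=\min J$, every position from $j$ onwards lies in $J\cup W$.

Eve builds a fictitious view $\tilde{\mathbf u}$ of Alice, one symbol at a time. For $i\in F\cup J$, she lets $\tilde u^i$ be the transmitted symbol. For $i\in W\cup D$, she lets $\tilde u^i$ be the lexicographically first symbol that the sender at position $i$ could send with view $(\tilde u^1,\dots,\tilde u^{i-1})$. She delivers $\tilde u^i$ to Bob for $i\in W$ and alters nothing else.

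We check by induction that this is well defined and that the first $j-1$ symbols of $\tilde{\mathbf u}$ form a clean word. For $i\in W\cup D$, the choice of $\tilde u^i$ keeps the word clean. Let $i\in F$. No position of $D\cup J$ precedes $i$, so the word built so far is Bob's actual view. If position $i$ is Alice's, no position of $W$ precedes it either, so the word is also Alice's actual view. In both cases, appending the transmitted symbol keeps it clean.

From $j$ onwards, Alice's positions are filled with symbols that she could send, and Bob's positions are unrestricted in $\mathcal U$. Hence $\tilde{\mathbf u}\in\mathcal U$. Bob's actual view differs from $\tilde{\mathbf u}$ only on $D$, so by (1) his key is $g_a(\tilde{\mathbf u})$. By Lemma 3, this key is determined by the first $j-1$ symbols of $\tilde{\mathbf u}$. These are determined by the symbols in $F$. The key therefore takes at most $q^\Phi$ values.

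We now prove $\mathcal R\le m\Psi$, with Bob again the last sender. If $n_w>2t$, then $\Psi=N-2t\ge\Phi$. So assume $n_w\le2t$.

Suppose that two clean words $\mathbf c,\mathbf c'$ of length $n$ differ only in their last $\min(n_{w-1},2\rho)$ positions. These positions are Alice's, so (F4) gives a prefix of a word in $\mathcal V$ within distance $\rho$ of both. By Lemma 2, $\kappa(\mathbf c)=\kappa(\mathbf c')$.

Eve attacks the last $\min(\rho,\beta)$ symbols that Bob sends before round $w$. She replaces each by the lexicographically first symbol that keeps Alice's view clean. After $n$ positions, Alice's view $\mathbf c$ is clean and within distance $\rho$ of Bob's, so the key is $\kappa(\mathbf c)$. Each replaced symbol of $\mathbf c$ is a function of the earlier ones. The key is thus a function of
$$n-\min(n_{w-1},2\rho)-\min(\rho,\beta)=\Psi$$
symbols. ∎

Theorems 1 and 4 show that, for $m>3\log B$, two rounds are optimal among all schedules with given $N_a$ and $N_b$.

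### B. Matching schemes

*Theorem 5:* Let $w\ge2$.

1. If $n_w\ge2t$, $n_{w-1}\ge t$ and $m>3\log B$, then $\mathcal R=m(N-3t)$.
2. If $n_{w-1}\ge2\rho$, then $\mathcal R=m\min(\Phi,\Psi)-O(1)$.

The conditions on $n_w$ and $n_{w-1}$ in part 1 hold for all the schedules of [1, Theorem 3], where every $n_i$ exceeds $2t+1$.

*Proof:* The upper bounds follow from Theorem 4.

For part 1, we have $\sigma=\rho=0$. Let $\mathcal C$ be a Reed–Solomon code of length $n$ and redundancy $t$. The first $n-t$ transmitted symbols are independent and uniform. Alice uses the next $t$ symbols to complete her view to some $\mathbf c\in\mathcal C$. Let $\mathbf r$ be Bob's view at that point. The last round and the key are as in Theorem 2.

The pair $(\mathbf c,\mathbf r)$ determines the uniform symbols. A key in $\mathcal C\times\mathcal D$ determines this pair, since then $\mathbf r=\mathbf c$. Any other key is compatible with at most $B$ pairs, and is drawn from a set of size $B|\mathcal D|$. Every key therefore has probability at most $q^{-(n-t)}/|\mathcal D|=q^{-(N-3t)}$.

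For part 2, we may assume that $m$ is large. If $n_w\ge2t$, use Example 1. If $n_w\le t$, then $n_{w-1}\ge2t$. In that case ignore the last round and use Example 1 with the roles exchanged, which gives
$$m\big(N_a-2t+(\beta-t)^+\big)-O(1)=m\Psi-O(1).$$
It remains to treat $n_w=2t-\rho$ with $0<\rho<t$.

*The scheme.* Fix an integer $\lambda$ with $2^\lambda>(2t+1)^24^N$, and let $p=2^{m-\lambda}\ge N$. Before the last round, the parties use only the first $m-\lambda$ bits of each symbol, regarded as an element of the field $\mathbb F_p$. Let $\mathcal C\subseteq\mathbb F_p^n$ be a Reed–Solomon code of redundancy $2\rho$. By choosing the positions of disagreement and using (F1), we see that a ball of radius $r$ contains at most
$$2^np^{(r-2\rho)^+} \tag{5}$$
codewords.

The first $n-2\rho$ transmitted symbols are independent and uniform in $\mathbb F_p$. Alice then completes her view to $\mathbf c\in\mathcal C$. Let $\mathbf r$ be Bob's view at that point. Its *label* $\pi(\mathbf r)$ is the unique codeword within distance $\rho$ of $\mathbf r$ if there is one, and $\mathbf r$ itself otherwise. The key is $\pi(\mathbf r)$, and Bob sends $h(\pi(\mathbf r))\in\mathcal Q^{n_w}$ for a map $h$ that we now construct.

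*Agreement.* For a codeword $\mathbf c$ and a label $\mathbf k$, put
$$\delta(\mathbf c,\mathbf k)=\min\{d_H(\mathbf c,\mathbf r):\pi(\mathbf r)=\mathbf k\}.$$
Then $\delta(\mathbf c,\mathbf c)=0$, and $\delta(\mathbf c,\mathbf k)>\rho$ for $\mathbf k\ne\mathbf c$. Also $d_H(\mathbf c,\mathbf k)\le\delta(\mathbf c,\mathbf k)+\rho$. We require
$$\delta(\mathbf c,\mathbf k)+\delta(\mathbf c,\mathbf k')+d_H\big(h(\mathbf k),h(\mathbf k')\big)>2t \tag{6}$$
for all $\mathbf c\in\mathcal C$ and all distinct labels $\mathbf k,\mathbf k'$. Alice, on receiving $\hat{\mathbf y}$, can then recover the key as the unique label with $\delta(\mathbf c,\mathbf k)+d_H(h(\mathbf k),\hat{\mathbf y})\le t$.

Assign the values of $h$ one at a time, starting with the labels that are codewords. When assigning $h(\mathbf k)$, fix $e,e'$ with $e+e'\le2t$. Count the pairs $(\mathbf c,\mathbf k')$ in which $\mathbf k'$ is already assigned, $\delta(\mathbf c,\mathbf k)=e$ and $\delta(\mathbf c,\mathbf k')=e'$. Only two cases occur.

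- If $e>\rho$, then (5) leaves at most $2^np^{e-\rho}$ choices of $\mathbf c$. Each has at most $2^np^{e'}$ words at distance $e'$, and hence at most that many choices of $\mathbf k'$.
- If $e=0$, then $\mathbf k=\mathbf c$. By the order of assignment, $\mathbf k'$ is another codeword. Thus $e'>\rho$, and (5) leaves at most $2^np^{e'-\rho}$ choices.

In both cases $e+e'-\rho\ge1$, and the number of pairs is at most
$$4^np^{e+e'-\rho}\le4^n2^{-\lambda}q^{e+e'-\rho}.$$
Each pair excludes at most $2^{n_w}q^{2t-e-e'}$ values of $h(\mathbf k)$. Summing over $e,e'$, the number of excluded values is at most
$$(2t+1)^24^N2^{-\lambda}q^{2t-\rho}<q^{n_w}.$$
So (6) can be satisfied.

*Entropy.* Fix a value $\mathbf k$ of the key, so that $d_H(\mathbf r,\mathbf k)\le\rho$. Suppose $\mathbf r$ differs from $\mathbf k$ at exactly $i$ of Bob's positions. Then $i\le\min(\rho,\beta)$. There are at most $2^n$ choices for this set of positions, and at most $p^i$ choices for the symbols there. Substituting these symbols into $\mathbf k$ gives a word within distance $\rho-i$ of $\mathbf r$, and hence within distance $t+\rho-i$ of $\mathbf c$. By (5), this leaves at most $2^np^{(t-\rho-i)^+}$ choices of $\mathbf c$.

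Bob's symbols and $\mathbf c$ determine the $n-2\rho$ uniform symbols. Under any strategy of Eve, therefore,
$$\Pr(K=\mathbf k)\le4^np^{\max(\min(\rho,\beta),\,t-\rho)-(n-2\rho)}=4^np^{-\min(\Psi,\,N-3t)}.$$
The rate is at least $m\min(\Psi,N-3t)-O(1)$, which proves the claim if $\Phi=N-3t$. Otherwise $\Phi=\max(0,N_a-2t,N_b-2t)$, and direct transmission achieves $m\Phi$. ∎

**Remark:** Suppose $w\ge3$, $n_{w-2}\ge t$ and $n_{w-1}\ge2t$. Theorem 5 gives
$$\lim_{m\to\infty}\frac{\mathcal R}{m}=
\begin{cases}
N-3t-n_w,& n_w\le t,\\
N-6t+2n_w,& t\le n_w\le 3t/2,\\
N-3t,& n_w\ge3t/2.
\end{cases}$$
For these schedules, a last round of at most $t$ symbols adds nothing to the limit. The two-round value $N-3t$ is reached exactly when $n_w\ge3t/2$.

### C. Three rounds

For three rounds, no condition on the lengths is needed.

*Theorem 6:* If $w=3$, then $\mathcal R=m\Lambda-O(1)$, where
$$\Lambda=\begin{cases}
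\max\big(\Phi(n_1,n_2),\ n_1+n_3-2t\big),& n_3\le t,\\
\min\big(\Phi(n_1+n_3,n_2),\ (n_1+n_3-2t)^++(n_2-2\rho)^+\big),& n_3>t.
\end{cases}$$

*Proof:* If $n_3>t$, then $\Lambda=\min(\Phi,\Psi)$. Theorem 5 applies when $n_2\ge2\rho$. When $n_2<2\rho$, we have $\Psi=(n_1+n_3-2t)^+$, and direct transmission meets Theorem 4.

Let $n_3\le t$. The lower bound follows either by ignoring the third round and using Theorem 1, or by direct transmission. For the upper bound, note that $\Lambda=\Phi$ if $n_2\le t$, and $\Lambda=\Psi$ if $n_2\ge2t$. In the remaining case $t<n_2<2t$, put $j=\min(2t-n_2,t-n_3)$. Then $\Lambda=(n_1-t-j)^+$.

Split words into their three rounds, and recall that Bob sends in rounds 1 and 3. Let $\mathbf z=(\mathbf z_1,\mathbf z_2,\mathbf z_3)$ be clean. We claim that every $(\mathbf x_1,\mathbf x_2,\mathbf x_3)\in\mathcal U$ with $d_H(\mathbf x_1,\mathbf z_1)\le j$ gives the key $g_b(\mathbf z)$.

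Choose $\mathbf x_2'$ within distance $t$ of $\mathbf z_2$ and within distance $n_2-t$ of $\mathbf x_2$. Choose $\mathbf y,\mathbf y'$ with $(\mathbf z_1,\mathbf x_2,\mathbf y),(\mathbf z_1,\mathbf x_2',\mathbf y')\in\mathcal V$. The words
$$\mathbf z,\quad(\mathbf z_1,\mathbf z_2,\mathbf y'),\quad(\mathbf z_1,\mathbf x_2',\mathbf y'),\quad(\mathbf x_1,\mathbf x_2,\mathbf y'),\quad(\mathbf z_1,\mathbf x_2,\mathbf y),\quad(\mathbf x_1,\mathbf x_2,\mathbf x_3)$$
lie alternately in $\mathcal V$ and $\mathcal U$. The successive distances are at most $n_3$, $t$, $j+n_2-t$, $j+n_3$ and $j+n_3$. None exceeds $t$, so (1) proves the claim.

Eve now forwards the first $\Lambda$ symbols and extends them, by a fixed rule, to a clean word $\mathbf z$. She overwrites the next $t$ symbols of round 1, or all that remain, to agree with $\mathbf z_1$. Alice receives a word within distance $j$ of $\mathbf z_1$, so the key takes at most $q^\Lambda$ values. ∎

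## V. CONCLUSION

For $m>3\log B$, the two-round zero-error key agreement capacity is $m\max(0,n_1-2t,n_2-2t,n_1+n_2-3t)$, and further interaction with the same totals cannot increase it. For smaller $m$, the formula holds to within $5\log B$ bits. Up to an additive constant, we have also determined the capacity of every three-round schedule and of every schedule with $n_{w-1}\ge2\rho$. The case $w\ge4$, $n_{w-1}<2\rho$ remains open in general. There, for $q\ge N$, the bounds (2) and Theorem 4 differ by at most $tm$.
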